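# A direct argument for the joint assessment of a terminal event and a score truncated by that event

Claude

*Autonomous unpublished manuscript*

## Abstract

When a clinical score ceases to exist at a terminal event, a trial may report the chance of remaining event-free together with the mean score among event-free patients. Holst et al. (2025) show that a covariate-adjusted one-step estimator of this mean is asymptotically linear even if its working models are wrong. We give a short proof of their theorem. It uses one exact identity for the estimator and Chebyshev's inequality, with no tangent spaces, von Mises expansion or bound on the outcome regression. We also give short proofs of their extension to covariate-dependent censoring and of their power comparison with the Bonferroni–Holm procedure. In the latter, an inequality between p-values replaces a graphical verification.

## 1 Introduction

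A measurement of kidney function has no meaning after kidney failure or death. For trials where such events are common, Holst et al. (2025) propose reporting two quantities at a landmark time: the probability of being event-free, and the mean score among those who are. Their main result, stated in their Section 2.3, is that a one-step estimator of the second quantity is asymptotically linear, with a consistent variance estimator, under arbitrary misspecification of its working models.

One route to this result is semiparametric. Holst et al. decompose a tangent space, solve a projection equation and make a von Mises expansion. They then split the remainder in two and extract from one part a further first-order term, which corrects the influence function. Nordland et al. (2026) take the same route for a related conditional mean.

A second route starts from covariate adjustment of ordinary means (Tsiatis et al., 2008; Wager et al., 2016; Bannick et al., 2023; Van Lancker et al., 2024). Ratios are treated by Jin and Ba (2021) and Kakehi (2026). To reach the present theorem this way, one would prove the result for means, apply it to a numerator and a denominator, use the delta method, and show that the one-step estimator is equivalent to the ratio.

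We take one idea from that literature: an adjusted mean is the raw mean minus a covariate imbalance, as in equation (7) of Wager et al. (2016). Applied directly to the one-step estimator, it expresses the estimation error exactly through a sample mean and two sample covariances with treatment. No remainder functional or auxiliary estimator is needed. The correction term of Holst et al. turns out to be the centring in a covariance.

Holst et al. have two further theoretical results, and we prove these as well.

- **Covariate-dependent censoring.** Their remainder calculation, like the related one of Martinussen et al. (2026), works with censoring martingales. We write the censoring correction as the integral of a function of the event time against a function of the censoring time. Fubini's theorem then gives the bias. The correction is the transformation of Rubin and van der Laan (2007). Pathwise identities for censoring weights go back to Robins and Rotnitzky (1992); see also Mao (2026).
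- **Power of the closed test.** Their comparison with the procedure of Holm (1979) rests on a numerical search and on level curves plotted for a range of correlations. Pipper et al. (2025) add results on Bahadur efficiency. We prove an inequality that covers every correlation and that we have not seen elsewhere.

Section 2 introduces the notation and states the results, and Section 3 discusses their scope. The main theorem is proved in Supplementary Sections A and B, and the two further results in Sections C and D.

## 2 Statistical methods

### 2.1 Setup and notation

Let $A\in\{0,1\}$ be the treatment, $X$ the baseline covariates, $T^*$ the time of the terminal event and $C$ the censoring time. The score $Y$ at the landmark time $\tau$ exists when $T^*\ge\tau$, and $M$ indicates that it is not missing. Put
$$T=\min(T^*,C,\tau),\qquad \Delta=I\{C\ge\min(T^*,\tau)\},\qquad R=I(T\ge\tau)M.$$
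We observe $n$ independent copies of $Z=(X,A,T,\Delta,R,RY)$.

Fix an arm $a$, and write $D=I(A=a)$ and $\pi_a=P(D=1)$. With superscript $(a)$ marking counterfactuals, the targets are
$$s=P(T^{*(a)}\ge\tau),\qquad \theta=E[Y^{(a)}\mid T^{*(a)}\ge\tau].$$

We write $\mathbb P_n$ for a sample mean, $\mathbb P$ for a population mean with fitted functions held fixed, and $\|\cdot\|$ for the $L^2(P)$ norm. Limits of random quantities are in probability.

A function $\hat f$ is *cross-fitted* if the sample is split into a fixed number of folds, independently of the data, and the version $\hat f_k$ used on fold $k$ is trained on the other folds. In that case $\mathbb P\hat f$ is the average of the $\mathbb P\hat f_k$ weighted by fold size, and norm conditions apply to each $k$.

### 2.2 Assumptions and identification

The assumptions are those of Holst et al., for both arms.

- (A1) $A\perp X$.
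- (A2) $(Y^{(a)},T^{*(a)},C^{(a)},M^{(a)})\perp A$.
- (A3) $(Y,T^*,C,M)$ equals its counterfactual under $a$ when $A=a$.
- (A4) $\pi_a>0$ and $P(T^*\ge\tau\mid A=a)>0$.
- (A5) $Y\perp M\mid T^*\ge\tau,A$.
- (A6) $(M,Y)\perp I(C\ge\tau)\mid T^*\ge\tau,A$.
- (A7) $T^*\perp C\mid A$.
- (A8) $P(C>\tau\mid A=a)>0$ and $P(M=1\mid A=a,T^*\ge\tau)>0$.

We also assume $E(DRY^2)<\infty$ throughout, so that variances exist.

By (A2) and (A3), $\theta=E[Y\mid T^*\ge\tau,D=1]$. Given this event, $Y$, $M$ and $I(C\ge\tau)$ are independent by (A5) and (A6). Moreover, $m=E(DR)>0$ by (A4) and (A6)–(A8). Hence $\theta=E[Y\mid DR=1]$, that is,
$$V=DR(Y-\theta)\quad\text{has mean zero.}\tag{1}$$

### 2.3 The estimator and its asymptotics

Let $\hat\pi_a=\mathbb P_nD$, $\hat m=\mathbb P_n(DR)$ and $\tilde\theta=\mathbb P_n(DRY)/\hat m$. Let $\hat\rho(X)$ and $\hat Q(X)$ be working fits of
$$\rho_0(X)=P(R=1\mid X,D=1),\qquad Q_0(X)=E[Y\mid X,D=1,R=1].$$
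With $\hat h=\hat\rho\,(\hat Q-\tilde\theta)$, the one-step estimator and its estimated influence function are
$$\hat\theta=\tilde\theta+\frac{\mathbb P_n\{DR(Y-\tilde\theta)-(D-\hat\pi_a)\hat h\}}{\hat m},\qquad
\hat\xi=\frac{DR(Y-\tilde\theta)-(D-\hat\pi_a)(\hat h-\mathbb P_n\hat h)}{\hat m}.\tag{2}$$

**Theorem 1 (main theorem of Holst et al.).** *Assume (A1)–(A8). Let the fits be cross-fitted, with*
$$\|\hat\rho-\rho^*\|\to0,\qquad\|\hat\rho\hat Q-\rho^*Q^*\|\to0\tag{3}$$
*for some fixed square-integrable limits, correct or not. Put $h=\rho^*(Q^*-\theta)$. Then*
$$\hat\theta-\theta=\mathbb P_n\xi+o_P(n^{-1/2}),\qquad \xi=\frac{V-(D-\pi_a)(h-\mathbb Ph)}{m},\tag{4}$$
*and $\mathbb P_n(\hat\xi-\xi)^2\to0$.*

*Consequently, the estimators of the two arms are jointly asymptotically normal, and the averages $\mathbb P_n(\hat\xi^{(a)}\hat\xi^{(a')})$ estimate their asymptotic covariance matrix consistently. The variance of $\xi$ is minimized by the correct working models.*

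In the notation of Holst et al., $m=\pi(a)\rho(a)$. Their randomization augmented influence function is $\{V-(D-\pi_a)h\}/m$, and their correction term is $(D-\pi_a)\mathbb Ph/m$. Thus (4) is exactly their expansion.

They assume that $\hat\rho$ and $\hat Q$ converge in $L^2$ and that $\hat Q$ and $Q^*$ are bounded. Section B shows that this implies (3), and that the bound is unnecessary when $0\le\hat\rho\le1$. It also covers parametric fits without cross-fitting.

#### 2.3.1 Extension to covariate-dependent missingness

Let (A5′)–(A8′) be (A5)–(A8) with $X$ added to every conditioning set. A working model is now $\eta=(S,G,\omega,Q)$. Its true value $\eta_0$ consists of $Q_0$ and
$$S_0(u)=P(T^*>u\mid X,D=1),\qquad G_0(u)=P(C>u\mid X,D=1),$$
$$\omega_0=P(M=1\mid X,D=1,T^*\ge\tau).$$
Write $S_\tau=S(\tau-)$ and $G_\tau=G(\tau-)$. Survival functions equal 1 at $0-$. Integrals and suprema in $u$ run over $[0,\tau)$.

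The argument for (1), given $X$, shows that $Q_0=E[Y\mid X,D=1,T^*\ge\tau]$. By (A1), $s=E(S_{0\tau})$ and $s\theta=E(S_{0\tau}Q_0)$.

Let $d\Lambda=-dG/G(u-)$ and $dM_C(u)=I(T^*>u)\{dI(C\le u)-I(C\ge u)\,d\Lambda(u)\}$. The latter can be computed from the observed data. Define
$$K=\frac{I(T\ge\tau)}{G_\tau}+\int\frac{S_\tau\,dM_C(u)}{S(u)G(u)},$$
$$W(t)=\frac{R(Y-Q)}{G_\tau\omega}+(Q-t)K,\qquad U(t)=S_\tau(Q-t).$$
The four terms in the influence function of Holst et al. sum to
$$\phi=\frac1s\Big[U(\theta)+\frac D{\pi_a}\{W(\theta)-U(\theta)\}\Big],\qquad\text{evaluated at }\eta_0.$$
For distributions with atoms, our definition of $K$ specifies which one-sided limits to use.

Given initial estimators $\tilde\theta$ and $\hat s$, the one-step estimator is $\hat\theta=\tilde\theta+\Psi_n(\tilde\theta)/\hat s$, where
$$\Psi_n(t)=\mathbb P_n\hat U(t)+\mathbb P_n[D\{\hat W(t)-\hat U(t)\}]/\hat\pi_a .$$
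This function is affine in $t$ with slope $-B_n$, where $B_n=\mathbb P_n\hat S_\tau+\mathbb P_n\{D(\hat K-\hat S_\tau)\}/\hat\pi_a$ is the augmented estimator of $s$. The remainder is
$$r(\eta,t)=E\Big[S_{0\tau}(Q_0-Q)\Big(\frac{G_{0\tau}\omega_0}{G_\tau\omega}-1\Big)+(Q-t)\,b\Big],\qquad
b=\int\Big\{S_{0\tau}-\frac{S_0(u)S_\tau}{S(u)}\Big\}\,d\frac{G_0}{G}(u).\tag{5}$$
For a cross-fitted $\hat\eta$ it is averaged over folds.

We use the following regularity conditions.

- The fits $\hat\eta$, their limit $\eta^*$ and the truth all have $S_\tau,G_\tau,\omega\ge c>0$ and $Q\in L^2$.
- The fits are cross-fitted, and $\sup|\hat S-S^*|$, $\sup|\hat G-G^*|$, $\hat\omega-\omega^*$ and $\hat Q-Q^*$ tend to zero in $L^2$.
- $\hat s\to s$ and $\tilde\theta=O_P(1)$.

**Theorem 2.** *Assume (A1)–(A4), (A5′)–(A8′) and these conditions.*

*(a) If $\eta^*$ has $(Q,G)$, $(\omega,G)$ or $(Q,S)$ correct, then $\hat\theta\to\theta$. In each case $B_n\to s$, so one may take $\hat s=B_n$.*

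*(b) If $\eta^*=\eta_0$, then*
$$\hat\theta-\theta=\mathbb P_n\phi+\frac{r(\hat\eta,\theta)+(\hat s-B_n)(\tilde\theta-\theta)}{\hat s}+o_P(n^{-1/2}).$$
*Thus $\hat\theta$ has influence function $\phi$ when the second-order term is $o_P(n^{-1/2})$. The plug-in variance estimator is consistent if $\tilde\theta$ is.*

*(c) $\phi$ is the efficient influence function for $\theta$.*

### 2.4 Closed testing with signed Wald tests

Let $\psi=(\psi_1,\psi_2)$ be the between-arm differences in $\theta$ and in $s$, and consider $H_j:\psi_j\le\delta_j$. Holst et al. stack their score estimator with the asymptotically linear survival estimator of Blanche et al. (2023). Like them, we work under the resulting conditions
$$\sqrt n(\hat\psi-\psi)\rightsquigarrow N(0,\Sigma),\qquad \hat\Sigma\to\Sigma,$$
with $\Sigma$ positive definite.

Put $z_j=\sqrt n(\hat\psi_j-\delta_j)/\hat\Sigma_{jj}^{1/2}$ and $p_j=\bar\Phi(z_j)$, where $\bar\Phi$ is the standard normal upper tail. Write the estimated correlation as $\cos\gamma$, with $0<\gamma<\pi$. The signed Wald statistic and its p-value are
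$$d^2=\inf_{\psi\le\delta}n(\hat\psi-\psi)^\top\hat\Sigma^{-1}(\hat\psi-\psi),\qquad
p(d,\gamma)=\bar\Phi(d)+\frac{\gamma}{2\pi}e^{-d^2/2}.\tag{6}$$
For $d>0$, this is the tail of the chi-square mixture used by Holst et al., whose weight is $q=\gamma/(2\pi)$.

The closed procedure (Marcus et al., 1976) rejects $H_j$ if $p(d,\gamma)\le\alpha$ and $p_j\le\alpha$. The Bonferroni–Holm procedure rejects $H_j$ if $\min(p_1,p_2)\le\alpha/2$ and $p_j\le\alpha$.

**Theorem 3.** *Let $0<\alpha<1/2$ and $\bar\Phi(z_*)=\alpha/2$.*

*(a) The closed procedure has asymptotic family-wise error rate at most $\alpha$.*

*(b) If $p_1,p_2\le0.05$, then for every $\gamma$*
$$p(d,\gamma)\le\min(p_1,p_2)+\tfrac13(p_1+p_2).\tag{7}$$
*Hence, for $\alpha\le0.05$, the closed procedure rejects both hypotheses whenever Bonferroni–Holm does.*

*(c) The region of $(z_1,z_2)$ where the closed procedure rejects at least one hypothesis contains that of Bonferroni–Holm if and only if $\gamma\le\pi\alpha\,e^{z_*^2/2}$.*

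*Both inclusions give strictly higher power for every mean vector in the normal limit.*

Holst et al. fix $\alpha=0.025$. At that level the condition in (c) is $\gamma\le0.968\ldots$, or a correlation of at least $0.566\ldots$. This explains the threshold $0.57$ that they found numerically.

## 3 Discussion

The proof of Theorem 1 uses the missing data assumptions only through (1), and randomization only through $E[(D-\pi_a)f(X)]=0$. Misspecification is harmless because the working models enter only through their sample covariance with treatment.

Holst et al. describe the rate condition for their extension informally and refer to their remainder for its meaning. Theorem 2 states it through (5). Inequality (12) below bounds this remainder by products of errors, with part of the censoring error measured in total variation. For step-function fits of a continuous hazard that bound may be uninformative, and one should work with (5) itself.

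Theorem 3(b) covers the level treated by Holst et al. and every level up to 5%. We make no claim about larger levels.

# Supplementary Material

## A Optimality of the augmented influence function

This section proves the last sentence of Theorem 1. Let $h_0=\rho_0(Q_0-\theta)=E[V\mid X,D=1]$, and let $\xi_0$ be the corresponding function in (4). By (A1) and (1), $\mathbb Ph_0=0$. Therefore
$$m\,E[\xi_0\mid A,X]=Dh_0-(D-\pi_a)h_0=\pi_ah_0 .$$
This depends on $X$ alone, so $\xi_0$ is orthogonal to every $(D-\pi_a)g(X)$ with $g\in L^2$. It is thus the residual of $V/m$ after projection onto these functions, and
$$\operatorname{Var}\xi=\operatorname{Var}\xi_0+\pi_a(1-\pi_a)\operatorname{Var}(h-h_0)/m^2.\qquad\square$$

## B Asymptotic linearity

We need the standard cross-fitting bound (Chernozhukov et al., 2018). If $\hat f$ is cross-fitted, $f\in L^2$ and $\|\hat f-f\|\to0$, then
$$(\mathbb P_n-\mathbb P)(\hat f-f)=o_P(n^{-1/2}),\qquad \mathbb P_n(\hat f-f)^2\to0.\tag{8}$$
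To see this, condition on the training data of fold $k$. That fold's contribution to $\sqrt n(\mathbb P_n-\mathbb P)(\hat f-f)$ has mean zero and variance at most $\|\hat f_k-f\|^2$. Its contribution to $\mathbb P_n(\hat f-f)^2$ has mean at most $\|\hat f_k-f\|^2$. By Chebyshev's and Markov's inequalities, the conditional tail probabilities tend to zero. They are bounded, so their expectations do too. Summing over folds gives (8).

**Proof of Theorem 1.** Let $\operatorname{cov}_n(D,f)=\mathbb P_n\{(D-\hat\pi_a)f\}$. The definition of $\tilde\theta$ gives $\mathbb P_n\{DR(Y-\tilde\theta)\}=0$ and $\hat m(\tilde\theta-\theta)=\mathbb P_nV$. So, whenever $\hat m>0$, (2) is the exact identity
$$\hat m(\hat\theta-\theta)=\mathbb P_nV-\operatorname{cov}_n(D,\hat\rho\hat Q)+\tilde\theta\operatorname{cov}_n(D,\hat\rho).\tag{9}$$

Let $\hat f$ be $\hat\rho\hat Q$ or $\hat\rho$, with limit $f$. Then
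$$\operatorname{cov}_n(D,\hat f)=\mathbb P_n\{(D-\pi_a)(f-\mathbb Pf)\}+\mathbb P_n\{(D-\pi_a)(\hat f-f)\}-(\hat\pi_a-\pi_a)(\mathbb P_n\hat f-\mathbb Pf).$$
By (A1), both expressions in braces have population mean zero. The first term is therefore $O_P(n^{-1/2})$. By (8), the second is $o_P(n^{-1/2})$ and the third is $O_P(n^{-1/2})\,o_P(1)$. Substituting in (9), and using $\tilde\theta\to\theta$ and $\hat m\to m>0$, gives (4).

The function $\hat\xi$ is a linear combination of $1$, $D$, $DR$, $DRY$ and the functions $\hat f$ and $D\hat f$. Its coefficients converge to those of $\xi$, so (8) gives $\mathbb P_n(\hat\xi-\xi)^2\to0$. Consistency of the covariance estimator follows from Cauchy–Schwarz and the law of large numbers. Joint normality follows from (4) and the central limit theorem. $\square$

**Checking condition (3).** If $|\hat f|,|f|\le c_0$, then for every $\ell>0$
$$\|\hat f\hat g-fg\|\le c_0\|\hat g-g\|+\ell\|\hat f-f\|+2c_0\|gI(|g|>\ell)\|.\tag{10}$$
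Letting $n\to\infty$ and then $\ell\to\infty$ shows that a product of $L^2$-convergent fits converges in $L^2$ if either factor is uniformly bounded.

**Fits without cross-fitting.** The proof needs only
$$\mathbb P_n\{(D-\pi_a)(\hat f-f)\}=o_P(n^{-1/2}),\qquad \mathbb P_n(\hat f-f)^2\to0.$$
Suppose a parametric fit has $\hat\beta-\beta=O_P(n^{-1/2})$ and, for $\hat\beta$ near $\beta$,
$$|\hat f-f-(\hat\beta-\beta)^\top\dot f|\le|\hat\beta-\beta|^2F$$
with $\dot f(X),F(X)\in L^2$. Both requirements then hold, because $\mathbb P_n\{(D-\pi_a)\dot f\}\to0$ and $\mathbb P_n(|\dot f|^2+F^2)=O_P(1)$.

## C The general case

**The bias.** Put
$$J(u)=\frac{I(C>u)}{G(u)},\qquad L(u)=I(T^*\ge\tau)-I(T^*>u)\frac{S_\tau}{S(u)}.$$
Since $d(1/G)=d\Lambda/G$, the product rule gives $dM_C/G=-I(T^*>u)\,dJ$. Also, $I(T\ge\tau)/G_\tau=I(T^*\ge\tau)(1+\int dJ)$. Hence
$$K=I(T^*\ge\tau)+\int L\,dJ.$$
Given $X$ and $D=1$, the process $L$ depends only on $T^*$ and the process $J$ only on $C$. By (A7′) and Fubini's theorem, each may be replaced by its mean. This gives $E[K\mid X,D=1]=S_{0\tau}+b$.

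By (A5′)–(A7′), $E[R(Y-Q)\mid X,D=1]=S_{0\tau}G_{0\tau}\omega_0(Q_0-Q)$. Inserting both formulas in $W(t)$ and averaging over $X$ yields
$$E[W(t)\mid D=1]=s(\theta-t)+r(\eta,t).\tag{11}$$
The integrand in $b$ is at most $2\sup|S-S_0|$ in absolute value. With TV denoting total variation, Cauchy–Schwarz gives
$$|r(\eta,t)|\le c^{-2}\|Q-Q_0\|\,\|G_\tau\omega-G_{0\tau}\omega_0\|+2\big\|(Q-t)\sup|S-S_0|\big\|\,\big\|\mathrm{TV}(G_0/G)\big\|.\tag{12}$$

**Proof of Theorem 2(a) and (b).** As $\Psi_n$ is affine,
$$\hat s(\hat\theta-\theta)=\Psi_n(\theta)+(\hat s-B_n)(\tilde\theta-\theta).\tag{13}$$
The processes $L$ and $J$ are uniformly bounded and have uniformly bounded variation. So $K$ is bounded and is Lipschitz in $(S,G)$ in the supremum norm; for $G$, integrate by parts. By (10), the functions $D\hat K$, $\hat S_\tau$, $D\hat W(\theta)$ and $\hat U(\theta)$ converge in $L^2$ to their values at $\eta^*$. Thus (8) applies to them.

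For (a), equations (8) and (11), with (A1), give $\Psi_n(\theta)\to r(\eta^*,\theta)$. Likewise $B_n\to s+E(b)$, with $b$ evaluated at $\eta^*$. Now $b=0$ if $S$ or $G$ is correct. The other term of (5) vanishes if $Q$ is correct, or if both $G$ and $\omega$ are. In each of the three cases, the right side of (13) therefore tends to zero.

For (b), omit the argument $\theta$, and put $\mu=\mathbb P\hat U$ and $r=r(\hat\eta,\theta)$. At the truth, $\mathbb PU_0=\mathbb P(DW_0)=0$, so $\mu\to0$ and $r\to0$. By (8) and (11),
$$\mathbb P_n\hat U=\mathbb P_nU_0+\mu+o_P(n^{-1/2}),$$
$$\mathbb P_n\{D(\hat W-\hat U)\}=\mathbb P_n\{D(W_0-U_0)\}+\pi_a(r-\mu)+o_P(n^{-1/2}).$$
The second average is $o_P(1)$, so dividing it by $\pi_a$ instead of $\hat\pi_a$ changes the result by $o_P(n^{-1/2})$. The terms in $\mu$ then cancel, leaving
$$\Psi_n(\theta)=s\,\mathbb P_n\phi+r+o_P(n^{-1/2}).$$
Now use (13). Consistency of the variance estimator follows from (8), as in Section B. $\square$

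**Proof of Theorem 2(c).** By (A1), every score lies in the closed space $\mathcal T$ of sums
$$g=g_1(X)+g_2(A)+g_3(Z),\qquad Eg_1=Eg_2=E[g_3\mid A,X]=0.$$
We have $\phi\in\mathcal T$, because $E[\phi\mid A,X]=U_0/s$ is a centred function of $X$. Sums of bounded $g_j$ are dense in $\mathcal T$. It is therefore enough to show, for bounded $g_j$, that the path $dP_\varepsilon=\prod_j(1+\varepsilon g_j)\,dP$ stays in the model and that $\theta_\varepsilon$ has derivative $E(\phi g)$ at zero.

The path preserves (A1). Given $(A,X)$, any observed law is reproduced by drawing $T^*$, $C$, $M$ and $Y$ independently (compare Tsiatis, 1975). On $[0,\tau)$, give $T^*$ and $C$ the hazards
$$\frac{P(T\in du,\Delta=1)}{P(T\ge u)},\qquad\frac{P(T\in du,\Delta=0)}{P(T>u)+P(T=u,\Delta=0)},$$
and put their remaining mass beyond $\tau$. Give $M$ the law of $R$ given $T=\tau$, and give $Y$ its law given $R=1$. So $P_\varepsilon$ is in the model for small $\varepsilon$.

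Each of these ingredients changes by a factor $1+O(\varepsilon)$, uniformly. The cumulative hazards on $[0,\tau)$ in arm $a$ are bounded, and
$$d(G_\varepsilon/G_0)=G_\varepsilon(u-)\,(d\Lambda_0-d\Lambda_\varepsilon)/G_0(u).$$
Hence $\mathrm{TV}(G_\varepsilon/G_0)=O(\varepsilon)$, and the same holds for $S$. Also, $|Q_\varepsilon-Q_0|\le O(\varepsilon)\,E[|Y|\mid X,DR=1]$. The last factor is in $L^2$ because $\rho_0\ge c^3$.

Apply (11) and (12) with truth $P_\varepsilon$, working model $\eta_0$ and $t=\theta$. They give $E_\varepsilon[W_0\mid D=1]=s_\varepsilon(\theta_\varepsilon-\theta)+O(\varepsilon^2)$. Both $E_\varepsilon U_0$ and the change in $\pi_a$ are $O(\varepsilon)$, so
$$E_\varepsilon\phi=\{1+O(\varepsilon)\}(\theta_\varepsilon-\theta)+O(\varepsilon^2).$$
The left side equals $\varepsilon E(\phi g)+O(\varepsilon^2)$, which gives the required derivative. $\square$

## D Error control and power

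Choose unit vectors $e_1,e_2$ in the plane at angle $\gamma$, and define $x$ by $\langle e_j,x\rangle=z_j$. The Gram matrix of $e_1,e_2$ is the estimated correlation matrix. So $d$ is the Euclidean distance from $x$ to the cone
$$N=\{v:\langle e_1,v\rangle\le0,\ \langle e_2,v\rangle\le0\}.$$
Let $v$ be the point of $N$ nearest to $x$, and put $w=x-v$. Then
$$|w|=d,\qquad \langle e_j,w\rangle\ge z_j,\qquad\text{and hence}\quad d\ge\max(z_1,z_2).\tag{14}$$

**Proof of Theorem 3(a).** The complement of $N$ consists of the wedge between $e_1$ and $e_2$, where $d=|x|$, and two right-angled sectors, where $d=z_1$ and $d=z_2$ respectively. Let $x$ be standard normal and $t>0$. The wedge contributes $\gamma e^{-t^2/2}/(2\pi)$ to $P(d\ge t)$, and each sector contributes $\bar\Phi(t)/2$. This gives the classical formula $P(d\ge t)=p(t,\gamma)$ (compare Kudô, 1963).

Suppose both hypotheses are true. Replacing $\delta$ by the true $\psi\le\delta$ shrinks the set in (6), so it can only increase $d$. After this replacement, $(z_1,z_2)$ is asymptotically centred normal and $\gamma$ converges. Since $p$ is continuous and decreasing in $d$, we obtain $\limsup P\{p(d,\gamma)\le\alpha\}\le\alpha$.

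If only $H_j$ is true, an error requires $p_j\le\alpha$. This also has limiting probability at most $\alpha$.

**Proof of (b).** Here $z_j\ge1.64$. Put $t_j=(d^2-z_j^2)^{1/2}$. By (14), the angle between $e_j$ and $w$ is at most $\arccos(z_j/d)=\arctan(t_j/z_j)\le t_j/z_j$. The triangle inequality for angles gives
$$\gamma\le t_1/z_1+t_2/z_2.$$
Let $\varphi$ be the standard normal density. We use $te^{-t^2/2}\le e^{-1/2}$ and the Mills ratio bound $\bar\Phi(z)\ge z\varphi(z)/(1+z^2)$ for $z>0$ (Gordon, 1941). They give
$$\frac{\gamma e^{-d^2/2}}{2\pi}\le\sum_{j=1}^2\frac{t_je^{-t_j^2/2}}{\sqrt{2\pi}}\,\frac{\varphi(z_j)}{z_j}\le\sum_{j=1}^2\frac{1+z_j^{-2}}{\sqrt{2\pi e}}\,p_j\le\frac{p_1+p_2}{3}.$$
The last step holds because $1+1.64^{-2}<1.372$ and $\sqrt{2\pi e}>4.13$. Also, $\bar\Phi(d)\le\min(p_1,p_2)$ by (14). This proves (7).

If Bonferroni–Holm rejects both hypotheses, the right side of (7) is at most $\alpha/2+(\alpha/2+\alpha)/3=\alpha$.

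**Proof of (c).** Bonferroni–Holm rejects at least one hypothesis exactly when $\max(z_1,z_2)\ge z_*$. On that region one marginal test rejects, and $d\ge z_*$ by (14), with equality at $x=z_*e_1$. The inclusion therefore holds if and only if
$$p(z_*,\gamma)=\frac\alpha2+\frac{\gamma}{2\pi}e^{-z_*^2/2}\le\alpha,$$
which is the stated condition.

**Strictness.** At $z_1=z_2=z_*$ we have $p(d,\gamma)<\alpha$. In case (b) this follows from (7), and in case (c) from $d=z_*/\cos(\gamma/2)>z_*$. By continuity, the closed procedure rejects both hypotheses on a neighbourhood of this point. Bonferroni–Holm rejects neither on the part of that neighbourhood where $z_1,z_2<z_*$. This open set has positive probability under every nondegenerate normal law. $\square$
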